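# Concave Utility Reinforcement Learning with Common Noise: Matching Bounds on Memory and, under ETH, on Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave utility reinforcement learning (CURL) steers the distribution of a large population of agents. When the agents are perturbed independently, mirror descent solves it in polynomial time with a memoryless policy. We determine its worst-case cost when the agents share a noise.

We consider finite episodic models with state space $\mathcal X$ and noise independent across steps. The loss at each step is a fixed convex function $f$ of a population average of features minus a target. Let $\omega(M)$, assumed positive and finite, be the largest bias of $f$ when that average is replaced by a mean over $M$ sampled agents. Dynamic programming over a team of $M$ agents reaches error $\omega(M)$ per step, with $S^{O(M)}$ operations on inputs of size $S$ and $O(M\log|\mathcal X|)$ bits of memory per agent.

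We prove that this is optimal for every $f$, up to constants independent of $f$. For each fixed $M$ above a constant, error $\omega(M)/25$ needs time $S^{\Omega(M)}$ under the Exponential Time Hypothesis (ETH). Unconditionally, it needs $\Omega(M\log|\mathcal X|)$ bits in any controller that sees only its own state and the common noise. For example, under ETH, quadratic tracking to a small fixed error $\varepsilon$ takes time $S^{\Theta(1/\varepsilon)}$. Under the randomized ETH, the same trade-off governs online learning with adversarial Lipschitz objectives and an unknown law of the common noise, although $\sqrt T$ regret is attainable with unlimited time.

## 1 Introduction

We study a population of identical agents with dynamics

$$x_{n+1}=g_n(x_n,a_n,\xi_n,e_n),\qquad n\in[N]:=\{1,\dots,N\}.\tag{1}$$

Each agent has its own noise $e_n$, whereas the *common noise* $\xi_n$ is the same for all. Under a policy $\pi$, the state-action distribution of the population is the conditional law $\mu_n^\pi$ of $(x_n,a_n)$ given the common noise. The planner solves

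$$J^*:=\inf_\pi\Big\{J(\pi):=\mathbb E\sum_{n=1}^N f_n(\mu_n^\pi)\Big\},\qquad f_n(\mu):=f\big(\langle\phi_n,\mu\rangle-\gamma_n\big).\tag{2}$$

Here $f:\mathbb R^D\to\mathbb R$ is convex, the features $\phi_n$ take values in a finite set $\Phi\subset\mathbb Q^D$, and $\gamma_n$ is a target.

In **demand-side management**, $\phi_n$ indicates whether an appliance is on, and $f(u)=u^2$. In **imitation learning**, $\phi_n$ indicates which of $D$ cells an agent occupies, and $f(u)=\|u\|_1$. With **several constraints**, $f(u)=\max_j u_j$. Affine $f$ gives ordinary **reinforcement learning**, where sharing the noise changes nothing.

Without common noise, (2) is a CURL problem. For $\ell$-Lipschitz objectives, MD-CURL (Marin Moreno et al., 2024) reaches error $\varepsilon$ per step in $O(\ell^2N\log|\mathcal A|/\varepsilon^2)$ closed-form iterations, where $\mathcal A$ is the action space. That work assumes independent agents. Yet the weather, one of its motivating disturbances, acts on a whole fleet at once. We ask how much efficiency survives such a disturbance.

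The answer depends on the *sampling bias* of the objective,

$$\omega(M):=\sup_{u\in\mathbb R^D,\ \nu\in\Delta_\Phi}\Big\{\mathbb E f\Big(u+\frac1M\sum_{j=1}^MY_j\Big)-f\big(u+\mathbb EY_1\big)\Big\},\tag{3}$$

where the $Y_j$ are independent with law $\nu$, and $\Delta_\Phi$ is the simplex over $\Phi$. It is finite if $f$ or its gradient is Lipschitz, and zero if $f$ is affine.

**Contribution 1:** We characterize the complexity of (2) for every $f$. Planning for a team of $M$ agents gives error $\omega(M)$ per step with $S^{O(M)}$ operations and $O(M\log|\mathcal X|)$ bits per agent (Theorem 4.1). Our main result is the converse. Fix any $M$ above a constant, with $0<\omega(M)<\infty$. Then error $\omega(M)/25$ requires:

- time $S^{\Omega(M)}$ under ETH (Theorem 4.2);
- $\Omega(M\log|\mathcal X|)$ bits in any controller that sees only its own state and the common noise, unconditionally (Theorem 4.3).

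The constants do not depend on $f$ or $\Phi$. The hard instances have two actions and one shared fair coin per step. Under ETH, the optimal exponent of $S$ at small fixed error $\varepsilon$ is therefore $\Theta(1/\varepsilon)$ for quadratic tracking and $\Theta(D/\varepsilon^2)$ for imitation. The same construction gives $\Theta(D/\varepsilon)$ for entropy maximization over $D$ cells.

Mean-field models are usually introduced to avoid the joint state space $\mathcal X^M$ of a finite team. With common noise, in the worst case, they save at most constant factors in the exponent and in the error.

**Online extension.** In the online problem the objectives change adversarially over $T$ episodes. The maps $g_n$ and the law of the individual noise are known. The law of the common noise is not.

**Contribution 2:** For $\ell$-Lipschitz objectives, a greedy mirror descent method has regret at most $\ell N\sqrt{2NT\log|\mathcal A|}$, using time exponential in $N$. Its team version uses $S^{O(M)}$ operations per episode and has regret at most $NT\omega(M)+\ell N\sqrt{2NMT\log|\mathcal A|}$ (Theorem 5.1). Under the randomized ETH, a linear term of this order is unavoidable in time $S^{c'M}$, for a small constant $c'$ and large fixed $M$. This holds even if the coefficient of $\sqrt T$ may be as large as $S^{c'M}$ (Theorem 5.2).

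## 2 Related Work

CURL without common noise has been solved by Frank–Wolfe methods (Hazan et al., 2019), by duality (Zahavy et al., 2021), through mean-field games (Geist et al., 2022), and by mirror descent (Marin Moreno et al., 2024, 2025). Mutti et al. (2022) study the gap between the objective at a law and at an empirical distribution.

With common noise, mean-field control is a Markov decision process (MDP) on the simplex (Carmona et al., 2019; Motte and Pham, 2019). A grid on that simplex has exponentially many points in $|\mathcal X|$ (Carmona and Laurière, 2026). Methods that enumerate noise histories, such as that of Perrin et al. (2020) for games, are exponential in $N$. Motte and Pham (2022) bound the distance between finite-team and mean-field values in a more general model. Theorem 4.1 is an elementary convex version of that comparison, used as an algorithm. The new part is the matching lower bound.

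Problem (2) is also a multistage stochastic convex program. Dyer and Stougie (2006) prove PSPACE-hardness for multistage programs with decision-dependent probabilities. Hanasusanto et al. (2016) prove #P-hardness of two-stage linear programs at high accuracy. Zhang and Sun (2020) give exponential lower bounds for particular cutting-plane methods. These results do not give the exponent at fixed accuracy for a given objective. Zhang and Jaillet (2025) run stochastic mirror descent over noise histories, which is close in spirit to Theorem 5.1(b).

Our reduction uses the sum-check protocol (Lund et al., 1992) over a large alphabet (Babai et al., 1991), random linear fingerprints, and the inner-product protocol of Aaronson and Wigderson (2009). Deriving fine-grained inapproximability from such protocols is due to Abboud et al. (2017); see also Karthik et al. (2019). We add a way for non-interacting agents to run a protocol so that a false proof creates fluctuations as large as those of a sample of $M$ agents.

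## 3 General Problem Formulation

The spaces $\mathcal X$ and $\mathcal A$ and the noise alphabets are finite, with $|\mathcal X|,|\mathcal A|\ge2$. Each agent starts at $x_1\sim\rho_1$. All initial states and noise variables are mutually independent.

A *policy* chooses $a_n$ from the agent's own trajectory, the past common noise $\xi_{<n}$, and private randomness. The population's state distribution is a function of $\xi_{<n}$, so feedback on it is included.

A *controller* is a policy with an internal state $c_n$ in a finite set $\mathcal C$. Its initial state may be random. It draws $a_n$ from a law depending on $(n,c_n,x_n)$, then draws $c_{n+1}$ from a law depending on $(n,c_n,x_n,a_n,\xi_n)$. Its *memory* is $\log_2|\mathcal C|$ bits. Its computing power is unrestricted.

**Offline optimization setting (Section 4).** The pair $(f,\Phi)$ is fixed. An *instance* lists $\rho_1$, the maps $g_n$, the noise laws, the features and the targets as explicit rational tables, of total bit length $S$. A *coin instance* has two actions, no individual noise, and fair bits as common noise.

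ETH states that, for some $\delta>0$, 3-SAT with $m$ variables cannot be decided in time $O(2^{\delta m})$. The randomized ETH states the same for bounded-error algorithms.

**Online learning setting (Section 5).** In episode $t$ the learner plays a policy $\pi^t$ and observes the common noise $\xi^t$. It then receives objectives $f_n^t$ of the form (2), each $\ell$-Lipschitz for $\|\cdot\|_1$. These may depend on earlier episodes, but not on $\xi^t$. With $J^t$ the corresponding expected loss, the regret is

$$R_T:=\sup_\pi\ \mathbb E\sum_{t=1}^T\big(J^t(\pi^t)-J^t(\pi)\big).$$

The time per episode counts both the update and the execution of $\pi^t$ for one agent.

## 4 CURL with common noise as an optimisation problem

### 4.1 Reformulation over a finite team

A team consists of $M$ agents that follow (1) with the same common noise and choose their actions jointly. It is an ordinary MDP with states $\mathbf x\in\mathcal X^M$ and actions $\mathbf a\in\mathcal A^M$. Its cost at step $n$ is $f_n(\hat\mu[\mathbf x,\mathbf a])$, where $\hat\mu[\mathbf x,\mathbf a]$ is the empirical distribution of the $M$ state-action pairs.

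A team rule $\lambda$ defines a single-agent policy $\pi[\lambda]$. The agent draws a uniform rank $j\in[M]$. It simulates $M-1$ teammates with private randomness and the observed common noise, and acts as member $j$. Writing $\hat\mu_n$ for the team's empirical distribution,

$$\mu_n^{\pi[\lambda]}=\mathbb E[\hat\mu_n\mid\xi].\tag{4}$$

### 4.2 The Algorithm

> **Algorithm 1: Team-CURL**
>
> 1. Set $V_{N+1}=0$.
> 2. For $n=N,\dots,1$ and all $\mathbf x$, compute $V_n(\mathbf x)=\min_{\mathbf a}\{f_n(\hat\mu[\mathbf x,\mathbf a])+\mathbb E[V_{n+1}(\mathbf x_{n+1})\mid\mathbf x,\mathbf a]\}$ and a minimizer $\lambda_n(\mathbf x)$.
> 3. Return $J_M:=\mathbb EV_1(\mathbf x_1)$ and $\pi[\lambda]$.

**Theorem 4.1.** *Team-CURL uses $S^{O(M)}$ arithmetic operations and evaluations of $f$. Its policy is a controller with $M|\mathcal X|^{M-1}$ internal states, and*

$$J^*\le J(\pi[\lambda])\le J_M\le J^*+N\omega(M).$$

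*Proof.* The operation count is that of dynamic programming on the team MDP. The controller stores its rank and the states of its simulated teammates. Equation (4) and Jensen's inequality give $J(\pi[\lambda])\le J_M$.

The noises are independent across steps, so $J_M$ is also optimal among randomized team policies that see the whole past. Let all members follow a policy $\pi$ independently. Given $\xi$, their state-action pairs at step $n$ are independent with law $\mu_n^\pi$. By (3), $J_M\le J(\pi)+N\omega(M)$. ∎

If $f$ can be evaluated to any precision in polynomial time, the running time is also $S^{O(M)}$, up to a rounding error of $2^{-S}$.

### 4.3 Lower bounds

**Theorem 4.2 (time).** *Assume ETH. There are $c>0$ and $M_0$ such that the following holds for every convex $f:\mathbb R^D\to\mathbb R$, every finite $\Phi\subset\mathbb Q^D$, and every $M\ge M_0$ with $0<\omega(M)<\infty$. No algorithm running in time $O(S^{cM})$ approximates $J^*$ within $N\omega(M)/25$ on all coin instances.*

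**Theorem 4.3 (memory).** *There are absolute constants $c>0$ and $M_0$ such that the following holds for all $(f,\Phi)$ as above and every $M\ge M_0$ with $0<\omega(M)<\infty$. There are coin instances, with $|\mathcal X|$ arbitrarily large, on which every controller $\pi$ with at most $cM\log_2|\mathcal X|$ bits of memory has*

$$J(\pi)\ge J^*+N\omega(M)/12.$$

Both proofs make the population check an interactive proof, with the policy in the role of the prover.

A *verifier* is a fixed list of $I$ instructions. Each obtains a word of $\kappa$ bits and uses it to update a $b$-bit memory according to a table. There are three kinds of instruction:

- **Toss:** the word is uniformly random. It is shown to the prover and appended to a tape $r_1,\dots,r_L$.
- **Listen:** the prover chooses the word.
- **Read $i$:** the word is $r_i$, which was tossed earlier.

The kinds and addresses are fixed in advance. The final memory determines acceptance. The *value* of the verifier is the largest acceptance probability over all provers.

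The tape is too long for one agent to store. The next proposition spreads it over $k$ groups of agents that never communicate.

**Proposition 4.4.** *Take a verifier and a power of two $k\ge64$, with $2^\kappa\ge\max\{k,20(I+1)\}$. There are coin dynamics lasting $N_0=O(\kappa(I+k))$ steps, computable in time polynomial in $|\mathcal X|$ and $N_0$, with*

$$\log_2|\mathcal X|\le C\,(b+\kappa L/k+\kappa k)\tag{5}$$

*for an absolute constant $C$, and with the following properties.*

*Half of the agents, called claimants, run the verifier, but supply the words of both listen and read instructions through their own actions. Let $q(\pi)$ be the probability that a claimant supplies every read word correctly and its run accepts.*

*After $N_0$ steps the state is a pair $(z,y)\in\mathcal Z\times\{-1,1\}$, with $|\mathcal Z|=k$. Its law given the common noise is*

$$\rho(z,y)=\frac{1+y\,\sigma_z\theta_z}{2k},\tag{6}$$

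*where $\sigma$ is uniform on $\{-1,1\}^{\mathcal Z}$ and independent of the random vector $\theta\in[0,1]^{\mathcal Z}$. Moreover:*

1. *$q(\pi)$ is at most the value of the verifier.*
2. *If that value is $1$, some policy gives $\theta=0$.*
3. *If $q(\pi)\le1/10$, then $\mathbb E\theta_z\ge2/5$ for every $z$.*

*Proof.* See Appendix A. ∎

A true proof thus lets the planner balance the population exactly. A false proof leaves $k$ imbalances with independent signs, which every convex objective detects at the scale of its sampling bias.

**Proposition 4.5.** *Let $M\ge640$ with $0<\omega(M)<\infty$, and let $k$ be the power of two with $M/10<k\le M/5$. The dynamics of Proposition 4.4 extend to a coin instance of horizon $N=12N_0$ such that, for some $u\in\mathbb Q^D$:*

1. *if the verifier has value $1$, then $J^*=Nf(u)$;*
2. *if $q(\pi)\le1/10$, then $J(\pi)\ge Nf(u)+N\omega(M)/12$.*

*The vector $u$ and the feature and target values used depend only on $(f,\Phi,M)$.*

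*Proof.* See Appendix B. ∎

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs in at most three clauses.

**Lemma 4.6.** *From a sparse formula with $m$ variables, $m$ large, one can build $m$ verifiers in time $2^{o(m)}$, with*

$$\kappa=\lceil3\log_2m\rceil,\qquad\kappa L\le7m,\qquad b=O(\sqrt m\log^2m),\qquad I=O(m^{3/2}).$$

*If the formula is unsatisfiable, all have value $1$. Otherwise, at least one has value at most $1/10$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 4.2.* Under ETH there is $\delta>0$ such that satisfiability of sparse formulas cannot be decided in time $O(2^{\delta m})$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the variable-copying reduction of Tovey (1984). The same implication holds for randomized algorithms.

Fix $(f,\Phi,M)$ and take a sparse formula with $m$ large. Lemma 4.6 and Proposition 4.5 give $m$ coin instances. By (5), $\log_2|\mathcal X|\le70Cm/M+o(m)$. So the size and construction time of each instance are at most $2^{C_1m/M}$, for an absolute constant $C_1$.

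If the formula is unsatisfiable, every instance has $J^*/N=f(u)$. Otherwise, by Proposition 4.4(1), one has $J^*/N\ge f(u)+\omega(M)/12$. Since $2/25<1/12$, estimates within $N\omega(M)/25$ separate the two cases by a fixed rational threshold.

An algorithm running in time $O(S^{cM})$ would therefore decide satisfiability in time $O\big(m(2^{C_1m/M}+2^{cC_1m})\big)$. For $c=\delta/(2C_1)$ and $M_0\ge\max\{640,2C_1/\delta\}$, this is $O(2^{\delta m})$, a contradiction. ∎

*Proof of Theorem 4.3.* Use the verifier that tosses $L\ge k^2$ words, reads them all, and always accepts. Take the smallest admissible $\kappa$. The value is $1$, so $J^*=Nf(u)$. By (5), $\log_2|\mathcal X|\le2C\kappa L/k$. The state space built in Appendix A grows without bound with $L$.

Consider a claimant just after the last toss. The words it supplies afterwards are a function of its current pair $(c_n,x_n)$ and of later randomness, which is independent of the tape. For each value of that randomness, at most $|\mathcal C||\mathcal X|$ tapes can be supplied. Hence

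$$q(\pi)\le|\mathcal C|\,|\mathcal X|\,2^{-\kappa L}.$$

Take $c=1/(80C)$ and $M_0\ge\max\{640,80C\}$. Since $M<10k$, both $\log_2|\mathcal C|$ and $\log_2|\mathcal X|$ are at most $\kappa L/4$. Thus $q(\pi)\le2^{-\kappa L/2}\le1/10$, and Proposition 4.5(2) applies. ∎

## 5 Online learning extension

### 5.1 Learning the model

We describe the learner on a generic finite MDP with states $s$, action set $\mathcal B$ and costs $c_n^t(s,a)$. The kernel $p_n(\cdot\mid s,a,\xi_n)$ is known for each value of the common noise. After episode $t$, the learner uses $p_n(\cdot\mid s,a,\xi_n^t)$ as its model. This one-sample model is unbiased and independent of the current rule. No exploration bonus is used.

### 5.2 Optimization problem

The initial rule $\lambda^1$ is uniform. After episode $t$, the learner sets $V_{N+1}=0$ and computes, for $n=N,\dots,1$,

$$\begin{aligned}
Q_n(s,a)&=c_n^t(s,a)+\sum_{s'}p_n(s'\mid s,a,\xi_n^t)V_{n+1}(s'),\\
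V_n(s)&=-\frac1\tau\log\sum_a\lambda_n^t(a\mid s)\,e^{-\tau Q_n(s,a)},\\
\lambda_n^{t+1}(a\mid s)&=\lambda_n^t(a\mid s)\,e^{-\tau(Q_n(s,a)-V_n(s))}.
\end{aligned}\tag{7}$$

This is one closed-form MD-CURL step (Marin Moreno et al., 2024) in the one-sample model. We take $\tau=\ell^{-1}\sqrt{2\log|\mathcal B|/(NT)}$ and use the update in two ways.

- **Team version.** Run (7) on the team MDP with costs $f_n^t(\hat\mu[\mathbf x,\mathbf a])$, and play $\pi^t=\pi[\lambda^t]$.
- **History version.** Run (7) on the states $s=(x,\xi_{<n})$ with $\mathcal B=\mathcal A$, and play $\pi^t=\lambda^t$. At history $\xi_{<n}$, the cost vector is a subgradient of $f_n^t$ at $\mu_n^{\pi^t}(\xi_{<n})$, of sup norm at most $\ell$. Computing it does not require the law of the common noise.

### 5.3 Regret analysis

**Theorem 5.1.** *In the online setting of Section 3:*

*(a) The team version uses $S^{O(M)}$ operations per episode and has*

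$$R_T\le NT\omega(M)+\ell N\sqrt{2NMT\log|\mathcal A|}.$$

*(b) The history version has $R_T\le\ell N\sqrt{2NT\log|\mathcal A|}$.*

**Theorem 5.2.** *Assume the randomized ETH. There are $c'>0$ and $M_0$ such that the following holds for every $(f,\Phi)$ and every $M\ge M_0$ with $0<\omega(M)<\infty$. No learner using time $O(S^{c'M})$ per episode guarantees*

$$R_T\le NT\omega(M)/25+O\big(S^{c'M}\sqrt T\big)$$

*for all $T$ and all coin instances. This holds even if the objective never changes and the whole instance is known.*

*Proof.* See Appendix D for both theorems. ∎

## 6 Showcase objectives

**Corollary 6.1.** *Fix $D\ge2$ and an error $\varepsilon$ per step below a sufficiently small constant. For each objective below, the worst-case controller memory is $\Theta(E\log|\mathcal X|)$ bits. Under ETH, the worst-case time to approximate $J^*$ within $N\varepsilon$ is $S^{\Theta(E)}$. The constants in $\Theta$ do not depend on $\varepsilon$ or $D$.*

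| Objective | $f(u)$ | $\Phi$ | Exponent $E$ |
|---|---|---|---|
| Quadratic tracking | $u^2$ | $\{0,1\}$ | $1/\varepsilon$ |
| Worst of $D$ constraints | $\max_ju_j$ | $\{0,1\}^D$ | $(\log D)/\varepsilon^2$ |
| Imitation over $D$ cells | $\lVert u\rVert_1$ | basis vectors | $D/\varepsilon^2$ |
| Entropy over $D$ cells (no target) | $\sum_ju_j\log u_j$ | basis vectors | $D/\varepsilon$ |

Quadratic tracking is also the potential of a monotone mean-field game. Let $m_n^\pi=\langle\phi_n,\mu_n^\pi\rangle$ be the fraction of appliances that are on. Each appliance that is on pays the price $m_n^\pi-\gamma_n$. A policy $\pi$ is an *$\varepsilon$-equilibrium* if

$$\mathbb E\sum_{n=1}^N(m_n^\pi-\gamma_n)(m_n^\pi-m_n^{\pi'})\le N\varepsilon\qquad\text{for every policy }\pi'.\tag{8}$$

**Corollary 6.2.** *An $\varepsilon$-equilibrium of this game can be computed and played in time $S^{O(1/\varepsilon)}$. Under the randomized ETH, time $S^{\Omega(1/\varepsilon)}$ is necessary for every sufficiently small fixed $\varepsilon$.*

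*Proof.* See Appendix E for both corollaries. ∎

## 7 Conclusion and future works

For objectives of the form (2), the sampling bias determines the worst-case cost of common noise, up to constants in the error and the exponent. The characterization is unconditional for controller memory and holds under ETH for running time.

Our hard instances transmit the common noise to all agents exactly. It remains open whether the exponent drops when each agent's dynamics receive only a weakly correlated copy of it. Structured dynamics, such as monotone thermal models, may also admit faster algorithms.

## References

- Aaronson, S. and Wigderson, A. (2009). Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*.
- Abboud, A., Rubinstein, A. and Williams, R. (2017). Distributed PCP theorems for hardness of approximation in P. *FOCS*.
- Babai, L., Fortnow, L., Levin, L. and Szegedy, M. (1991). Checking computations in polylogarithmic time. *STOC*.
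- Berend, D. and Kontorovich, A. (2013). A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*
- Carmona, R. and Laurière, M. (2026). Mean field reinforcement learning: theory and algorithms for mean field control. arXiv:2607.01525.
- Carmona, R., Laurière, M. and Tan, Z. (2019). Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning. arXiv:1910.12802.
- Dyer, M. and Stougie, L. (2006). Computational complexity of stochastic programming problems. *Math. Program.*
- Geist, M. et al. (2022). Concave utility reinforcement learning: the mean-field game viewpoint. *AAMAS*.
- Hanasusanto, G., Kuhn, D. and Wiesemann, W. (2016). A comment on "Computational complexity of stochastic programming problems". *Math. Program.*
- Hazan, E., Kakade, S., Singh, K. and Van Soest, A. (2019). Provably efficient maximum entropy exploration. *ICML*.
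- Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*
- Karthik C. S., Laekhanukit, B. and Manurangsi, P. (2019). On the parameterized complexity of approximating dominating set. *J. ACM*.
- Lund, C., Fortnow, L., Karloff, H. and Nisan, N. (1992). Algebraic methods for interactive proof systems. *J. ACM*.
- Marin Moreno, B., Brégère, M., Gaillard, P. and Oudjane, N. (2024). Efficient model-based concave utility reinforcement learning through greedy mirror descent. *AISTATS*. arXiv:2311.18346.
- Marin Moreno, B., Eldowa, K., Gaillard, P., Brégère, M. and Oudjane, N. (2025). Online episodic convex reinforcement learning. *ICML*.
- Motte, M. and Pham, H. (2019). Mean-field Markov decision processes with common noise and open-loop controls. arXiv:1912.07883.
- Motte, M. and Pham, H. (2022). Quantitative propagation of chaos for mean field Markov decision process with common noise. arXiv:2207.12738.
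- Mutti, M. et al. (2022). Challenging common assumptions in convex reinforcement learning. arXiv:2202.01511.
- Perrin, S. et al. (2020). Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*.
- Tovey, C. (1984). A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*
- Zahavy, T., O'Donoghue, B., Desjardins, G. and Singh, S. (2021). Reward is enough for convex MDPs. *NeurIPS*.
- Zhang, J. and Jaillet, P. (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
- Zhang, S. and Sun, X. A. (2020). On distributionally robust multistage convex optimization: new algorithms and complexity analysis. arXiv:2010.06759.

## A Proof of Proposition 4.4: running a verifier in a population

### A.1 Construction

Identify words with elements of the field $\mathbb K$ of size $2^\kappa$. Let $\mathcal Z=\{0,1\}^{\log_2k}$, with bitwise addition $\oplus$. Fix distinct points $\alpha_z\in\mathbb K$ for $z\in\mathcal Z$, and a subset $\mathcal Z_0\subset\mathcal Z$ of size $H=\lfloor k/40\rfloor\ge k/80$. Put $B=\lceil L/H\rceil$. Index the tape by pairs $(z,j)\in\mathcal Z_0\times[B]$, padding it with zeros.

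Each agent starts with a uniform index $z\in\mathcal Z$ and an independent uniform type, *claimant* or *witness*. The actions of witnesses are always ignored.

Time is divided into blocks of two kinds. In the first, each claimant *spells* a string through its actions, and the coins are ignored. In the second, the coins spell a uniform common string, and actions are ignored.

**Phase 1: run the verifier.** A claimant holds the verifier's memory and a checksum $v\in\mathbb K$, initially $0$.

- At a toss, the coins spell the word.
- At a listen, the claimant spells the word.
- At a read of address $i$, the claimant spells a word $\hat r$ and uses it in place of $r_i$. The coins then spell $\zeta\in\mathbb K$, and $v$ becomes $v+\zeta\hat r$.

After the last instruction the coins spell one more $\zeta$. A claimant whose run rejects adds this $\zeta$ to $v$.

Let $w_i$ be the sum of the multipliers $\zeta$ drawn at reads of address $i$. For $j\in[B]$, let $R_j$ and $W_j$ be the polynomials of degree less than $H$ with

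$$R_j(\alpha_z)=r_{(z,j)},\qquad W_j(\alpha_z)=w_{(z,j)}\qquad(z\in\mathcal Z_0).$$

A witness of index $z\in\mathcal Z$ stores the $2B$ values $R_j(\alpha_z)$ and $W_j(\alpha_z)$. These are linear combinations of the common words with coefficients fixed in advance, so the witness can update them as the words arrive.

At the end of the phase, the witness can evaluate $G:=\sum_jR_jW_j$ at $\alpha_z$. This polynomial satisfies

$$\deg G\le2H-2,\qquad\sum_{z\in\mathcal Z_0}G(\alpha_z)=\sum_iw_ir_i.\tag{9}$$

**Phase 2: test the checksum.** Each claimant spells a polynomial $U$ over $\mathbb K$ of degree at most $2H-2$. The dynamics enforce

$$\sum_{z\in\mathcal Z_0}U(\alpha_z)=v.\tag{10}$$

If the spelled polynomial violates (10), it is replaced by $v$ times a fixed Lagrange basis polynomial for the nodes $(\alpha_z)_{z\in\mathcal Z_0}$. All later actions are ignored.

The coins spell $\eta\in\mathcal Z$, and every claimant replaces its index $z$ by $z\oplus\eta$. The coins then spell a uniform $\mathbb F_2$-linear form $\chi:\mathbb K\to\mathbb F_2$. An agent whose current index is $z$ computes the bit

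$$\chi(G(\alpha_z))\ \text{ if it is a witness},\qquad\chi(U(\alpha_z))+1\ \text{ if it is a claimant}.$$

**Phase 3: symmetrize.** The coins spell $\eta'\in\mathcal Z$, which all agents add to their index. They then spell one bit for each index, which the agents with that index add to their own bit. The final state is $(z,y)$, where $y=(-1)^{\text{bit}}$.

A claimant stores $O(b+\kappa k)$ bits. A witness stores $2B\kappa+O(\kappa)$ bits, and $B\le80L/k+1$. This gives (5). The bounds on $N_0$ and on the construction time follow from the description.

### A.2 The final law

Given the common noise, each final index $z$ carries mass $1/(2k)$ of each type. Its witnesses all have the same sign, which we call $\sigma_z$. Let $\theta_z$ be the fraction of its claimants that also have sign $\sigma_z$. This gives (6).

The vector $\theta$ does not depend on the last $k$ coins. Those coins make $\sigma$ uniform given all earlier coins, so $\sigma$ is independent of $\theta$.

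The shift $\eta'$ is uniform and independent of the past. Hence, for every $z$, $\mathbb E\theta_z$ is the probability that a random claimant ends Phase 2 with the same bit as the witnesses of its index.

### A.3 The three properties

*Property 1.* A prover can simulate one claimant, generating privately all coins other than the tossed words, and forward its listen words to the verifier. If the claimant reads correctly and accepts, the verifier goes through the same memory states and accepts too.

*Property 2.* Take a deterministic prover that is always accepted. Let every claimant follow it, read correctly, and spell $U=G$. All these actions are functions of the past coins. Then $v=\sum_iw_ir_i$, so (10) holds by (9). Each claimant's bit is opposite to that of its witnesses, and $\theta=0$.

*Property 3.* Follow one random claimant and the running discrepancy $d=v-\sum_iw_ir_i$. It starts at $0$ and undergoes at most $I+1$ updates of the form $d\leftarrow d+\zeta\Delta$. At a read, $\Delta=\hat r-r_i$. At the last update, $\Delta$ is the indicator of rejection.

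In each case $\Delta$ is fixed before $\zeta$ is drawn. So after an update with $\Delta\ne0$, the discrepancy is conditionally uniform on $\mathbb K$. By a union bound, the probability that any such update leaves $d=0$ is at most $(I+1)2^{-\kappa}\le1/20$.

With probability $1-q(\pi)\ge9/10$, some update has $\Delta\ne0$. The final discrepancy is the one left by the last such update. Hence $\mathbb P(d\ne0)\ge17/20$.

If $d\ne0$, then $U\ne G$ by (9) and (10). The two polynomials agree on at most $2H-2\le k/20$ of the points $\alpha_z$. The claimant's shifted index $z$ is uniform and independent of $(U,G)$, so

$$\mathbb P\big(U(\alpha_z)\ne G(\alpha_z)\big)\ge4/5.$$

On this event, $\chi$ separates the two values with probability $1/2$, and the claimant's bit then equals that of its witnesses. Therefore $\mathbb E\theta_z\ge2/5$. ∎

## B Proof of Proposition 4.5: from imbalance to loss

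**Step 1: choice of the features.** For pairs $(\phi_z^{+},\phi_z^{-})\in\Phi^2$, $z\in\mathcal Z$, put $\psi_z=(\phi_z^{+}-\phi_z^{-})/2$. Let $\Gamma$ be the supremum, over $u$ and these pairs, of

$$\mathbb Ef\Big(u+\frac2M\sum_{z\in\mathcal Z}\sigma_z\psi_z\Big)-f(u).\tag{11}$$

We claim that $\omega(M)\le10\Gamma$. Take $u$ and $(Y_j)$ as in (3). Let $(Y_j')$ be an independent copy, and put $u'=u+\mathbb EY_1$. With independent uniform signs $\sigma_j$, Jensen's inequality and symmetry give

$$\mathbb Ef\Big(u+\frac1M\sum_jY_j\Big)\le\mathbb Ef\Big(u'+\frac1M\sum_j(Y_j-Y_j')\Big)=\mathbb Ef\Big(u'+\frac2M\sum_j\sigma_j\frac{Y_j-Y_j'}2\Big).$$

Condition on all $Y_j$ and $Y_j'$. Since $M<10k$, the last sum splits into at most ten blocks of at most $k$ terms. Pad short blocks with equal pairs, and add the blocks one at a time. Conditionally on the earlier blocks, each raises the expected value of $f$ by at most $\Gamma$. This proves the claim.

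As $f$ is continuous, we can fix pairs and a rational $u$ for which (11) is at least $\omega(M)/11$.

**Step 2: the instance.** During the first $N_0$ steps, use a constant feature $\phi^0\in\Phi$ and the target $\phi^0-u$. Each of these steps costs $f(u)$.

During the remaining $11N_0$ steps, freeze the state. Give $(z,\pm1)$ the feature $\phi_z^{\pm}$, and use the target $\frac1{2k}\sum_z(\phi_z^++\phi_z^-)-u$. By (6) and the independence of $\sigma$ and $\theta$, each such step has expected cost $\mathbb E\Psi(\theta)$, where

$$\Psi(t):=\mathbb E_\sigma f\Big(u+\frac1k\sum_z\sigma_zt_z\psi_z\Big).$$

**Step 3: the two cases.** The function $\Psi$ is convex and even in each coordinate. It is therefore nondecreasing in each coordinate on the nonnegative orthant. Also $\Psi(0)=f(u)$. Thus $J(\pi)\ge Nf(u)$ for every policy, with equality when $\theta=0$. With Proposition 4.4(2), this proves the first statement.

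If $q(\pi)\le1/10$, then $\mathbb E\theta_z\ge2/5\ge2k/M$ for all $z$. Hence

$$\mathbb E\Psi(\theta)\ge\Psi(\mathbb E\theta)\ge\Psi\Big(\frac{2k}M,\dots,\frac{2k}M\Big)\ge f(u)+\frac{\omega(M)}{11}.$$

Summing over the last $11N/12$ steps proves the second statement. ∎

## C Proof of Lemma 4.6: a verifier with linearly many random bits

Let $\beta=\lceil\frac12\log_2m\rceil$ and $L=\lceil m/\beta\rceil$. Add unused variables to obtain $L$ blocks of $\beta$ variables.

For large $m$, Chebyshev's bounds give at least $m$ primes between $2^\kappa$ and $2^{\kappa+1}$. Choose $m$ of them. Their product exceeds $2^{L\beta}$. So the formula is unsatisfiable exactly when every chosen prime divides its number of satisfying assignments. We build one verifier for each chosen prime $\mathfrak p$.

Identify the assignments of a block with $\mathcal G=\{0,\dots,2^\beta-1\}\subset\mathbb F_{\mathfrak p}$. Interpolate the indicator of each clause by a polynomial in the at most three blocks it involves, of degree less than $2^\beta$ in each. Let $P$ be the product of these polynomials.

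A block meets at most $3\beta$ clauses, so $P$ has degree at most $d_0:=3\beta2^\beta$ in each variable. The sum of $P$ over $\mathcal G^L$ is the number of satisfying assignments modulo $\mathfrak p$.

The verifier starts from the claim $t=0$. For $i=1,\dots,L$, it does the following:

1. It listens to a univariate polynomial $A_i$ of degree at most $d_0$, using two words per coefficient.
2. It records a rejection unless $\sum_{y\in\mathcal G}A_i(y)=t$.
3. It tosses $r_i\in\{0,\dots,2^\kappa-1\}$ and sets $t=A_i(r_i)$.

It then computes $P(r_1,\dots,r_L)$ clause by clause, with at most three reads per clause. It accepts if this value equals $t$ and no rejection was recorded.

Let $A_i^*(X)=\sum_{y\in\mathcal G^{L-i}}P(r_1,\dots,r_{i-1},X,y)$. If the initial claim is true, sending $A_i=A_i^*$ always leads to acceptance.

Suppose instead that the claim before round $i$ is false and that the check in step 2 passes. Then $A_i\ne A_i^*$, so the next claim is true with probability at most $d_02^{-\kappa}$. A false initial claim therefore gives value at most $Ld_02^{-\kappa}=O(m^{-3/2})\le1/10$.

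The memory holds one polynomial and $O(1)$ field elements, so $b=O(d_0\kappa)=O(\sqrt m\log^2m)$. There are $O(Ld_0+m)=O(m^{3/2})$ instructions, and $\kappa L=(6+o(1))m$. The tables have $2^{o(m)}$ entries, each computable in polynomial time. ∎

## D Proofs of Section 5

### D.1 Auxiliary result: regret for linear costs

**Lemma D.1.** *Suppose each $c_n^t$ takes values in an interval of length $2\ell$, and $c^t$ is fixed before $\xi^t$ is drawn. Then the update (7) has expected regret at most $\ell N\sqrt{2NT\log|\mathcal B|}$ against any fixed policy of the MDP, including policies that see the past noise.*

*Proof.* Let $\rho$ be the initial law, $\bar p_n$ the kernel averaged over $\xi_n$, and $\nu_n$ the comparator's state-action law. Since $\xi_n$ is independent of the past, $\nu$ satisfies the flow equations of $\bar p$.

Condition on the earlier episodes and on $c^t$, and write $\bar V_n=\mathbb EV_n$. The function $V_{n+1}$ depends only on $\xi^t_{n+1},\dots,\xi_N^t$, so $\mathbb EQ_n=c_n^t+\bar p_n\bar V_{n+1}$. Telescoping along the flow gives

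$$\frac1\tau\,\mathbb E\sum_n\Big\langle\nu_n,\log\frac{\lambda_n^{t+1}}{\lambda_n^t}\Big\rangle=\langle\rho,\bar V_1\rangle-\sum_n\langle\nu_n,c_n^t\rangle.\tag{12}$$

Let $Z$ be the total cost of a trajectory of $\lambda^t$ with the common noise frozen at $\xi^t$. Backward induction in (7) with Jensen's inequality, followed by Hoeffding's lemma, gives

$$e^{-\tau V_1(s)}\le\mathbb E\big[e^{-\tau Z}\mid s_1=s,\xi^t\big]\le\exp\Big(-\tau\,\mathbb E[Z\mid s_1=s,\xi^t]+\frac{\tau^2\ell^2N^2}2\Big).$$

Take logarithms and average over $s$ and $\xi^t$. The true expected cost of $\lambda^t$ is then at most $\langle\rho,\bar V_1\rangle+\tau\ell^2N^2/2$.

Combine this with (12) and sum over $t$. The logarithms telescope to at most $N\log|\mathcal B|$. The regret is thus at most $N\log|\mathcal B|/\tau+\tau\ell^2N^2T/2$, which is the stated bound for our choice of $\tau$. ∎

### D.2 Proof of Theorem 5.1

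(a) The simplex has $L_1$ diameter $2$, so the team costs satisfy the hypothesis of Lemma D.1, with $\mathcal B=\mathcal A^M$. By (4), $J^t(\pi^t)$ is at most the team cost of $\lambda^t$. By (3), the team cost of $M$ independent copies of $\pi$ is at most $J^t(\pi)+N\omega(M)$. Apply the lemma with this comparator.

(b) Apply the subgradient inequality at each noise history and take expectations. This bounds $J^t(\pi^t)-J^t(\pi)$ by the difference of the two linear costs in the history MDP. Apply Lemma D.1 with $\mathcal B=\mathcal A$. ∎

### D.3 Proof of Theorem 5.2

Suppose such a learner exists. Run it on the instances from the proof of Theorem 4.2, which have $S\le2^{C_1m/M}$. Repeat the same objective for $T=2^{\lceil3c'C_1m\rceil}$ episodes.

Let $\bar J=\frac1{NT}\sum_t\mathbb EJ(\pi^t)$. As $m\to\infty$, we have $S^{c'M}/\sqrt T\to0$. So for large $m$, an unsatisfiable formula gives $\bar J\le f(u)+\omega(M)/24$ on every instance. A satisfiable formula gives $\bar J\ge f(u)+\omega(M)/12$ on some instance.

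We estimate $\bar J$ by independent trials. In one trial, run the learner up to a uniformly random episode $t$ and draw fresh common coins. Simulate $K$ agents under $\pi^t$ and record $\frac1N\sum_nf_n(\hat\mu_n)$.

All arguments of $f$ lie in a compact set that depends only on $(f,\Phi,M)$, and $f$ is bounded and Lipschitz there. The recorded value is therefore bounded, with bias $O(K^{-1/2})$. A constant $K$ and $O(\log m)$ trials estimate $\bar J$ within $\omega(M)/100$, except with probability $1/(3m)$.

This decides satisfiability with error probability at most $1/3$, in time $2^{4c'C_1m+O(m/M)}$ for large $m$. Taking $c'$ small and $M_0$ large contradicts the randomized ETH. ∎

## E Proofs of Section 6

### E.1 Proof of Corollary 6.1

It suffices to find the order of $\omega(M)$. Theorem 4.1 then applies with $M$ a large constant multiple of $E$. Theorems 4.2 and 4.3 apply with $M$ a small constant multiple of $E$. For small $\varepsilon$, the conditions on $M$ below are satisfied.

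**Quadratic tracking.** The bias equals the variance of the sample mean, so $\omega(M)=1/(4M)$.

**Worst constraint.** The bias is at most the expected maximum of the $D$ centered sample means. Equality holds for $u=-\mathbb EY_1$. The standard sub-Gaussian upper bound, and the standard lower bound for independent symmetric binomials, give $\omega(M)=\Theta(\sqrt{\log D/M})$ for $M\ge\log D$.

**Imitation.** By the triangle inequality, $\omega(M)=\sup_\nu\mathbb E\|\hat\nu-\nu\|_1\le\sqrt{D/M}$, where $\hat\nu$ is the empirical law. For $1/M\le p\le1-1/M$, the mean absolute deviation of a binomial with parameters $(M,p)$ is at least its standard deviation divided by $\sqrt2$ (Berend and Kontorovich, 2013). Taking $\nu$ uniform gives $\omega(M)\ge\sqrt{(D-1)/(2M)}$ for $M\ge D$.

**Entropy.** Here $f$ is defined only on the simplex, so we argue directly. We show that Theorems 4.1–4.3 hold with $D/M$ in place of $\omega(M)$, for $M\ge5D$. For Theorem 4.1, the bias is

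$$\mathbb E\,\mathrm{KL}(\hat\nu\,\|\,\nu)\le\mathbb E\,\chi^2(\hat\nu\,\|\,\nu)\le D/M.$$

For the lower bounds we replace Appendix B. Let $D'$ be the largest power of two not exceeding $D$. Split $\mathcal Z$ into $D'/2$ groups of equal size, which is possible because $k>D/2$. Put all agents in one cell during the first $N_0$ steps. Afterwards, put the state $(z,y)$ in the cell labelled by $y$ and the group of $z$.

By (6), the mean sign in a group $\mathcal H$ is $s_{\mathcal H}=\frac{D'}{2k}\sum_{z\in\mathcal H}\sigma_z\theta_z$. By Pinsker's inequality, the loss at each later step is at least $-\log D'$ plus the average of $s_{\mathcal H}^2/2$ over the groups. The loss equals $-\log D'$ when $\theta=0$.

If $q(\pi)\le1/10$, then

$$\frac12\,\mathbb Es_{\mathcal H}^2=\frac{D'^2}{8k^2}\sum_{z\in\mathcal H}\mathbb E\theta_z^2\ge\frac{D'}{25k}\ge\frac D{10M}.$$

So Proposition 4.5 holds with $D/M$ in place of $\omega(M)$, and with $-\frac{11}{12}\log D'$ in place of $f(u)$. The proofs of Theorems 4.2 and 4.3 are unchanged. ∎

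### E.2 Proof of Corollary 6.2

**Upper bound.** Let $\pi=\pi[\lambda]$ be the output of Team-CURL for $f(u)=u^2$, and fix a policy $\pi'$. Consider the following team policy. A uniformly chosen member $j$ follows $\pi'$. The other members follow $\lambda$, with a simulated agent in place of member $j$.

Let $\hat m_n$ be the mean feature of those members and the simulated agent. Let $Y_n^j$ be the feature of the simulated agent, and $Y_n'$ that of the real member $j$. The real team's mean feature is $\hat m_n+(Y_n'-Y_n^j)/M$.

Expand the square, average over $j$, and use the optimality of $\lambda$:

$$0\le\frac2M\sum_n\mathbb E\big[(\hat m_n-\gamma_n)(Y_n'-\hat m_n)\big]+\frac N{M^2}.$$

Given $\xi$, the variables $\hat m_n$ and $Y_n'$ are independent, with means $m_n^\pi$ and $m_n^{\pi'}$. Also $\mathbb E[\hat m_n^2\mid\xi]\ge(m_n^\pi)^2$. Hence the left side of (8) is at most $N/(2M)$. It suffices to take $M=\lceil1/(2\varepsilon)\rceil$.

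**Lower bound.** By convexity, (8) implies $J(\pi)-J^*\le2N\varepsilon$. A learner that computes and plays an $\varepsilon$-equilibrium in every episode thus has $R_T\le2NT\varepsilon$. For $M=\lfloor1/(200\varepsilon)\rfloor$, this is at most $NT\omega(M)/25$, and Theorem 5.2 applies. ∎
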